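# Generalized Variational Inequalities without Retractions: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized variational inequality in a uniformly convex and uniformly smooth Banach space without assuming a sunny nonexpansive retraction. The operators are strongly accretive, Lipschitz and bounded, with known constants, and a solution is assumed to exist. Methods are deterministic and evaluate the operator on the constraint set. We prove that either every bounded closed convex set admits a method with a guaranteed number of evaluations, or no such set with nonempty interior does. The first alternative holds exactly when the duality mapping is weakly continuous at zero in a uniform sense. It fails in every infinite-dimensional $L_p$-space with $1<p<\infty$, $p\ne2$. If the norm has moduli of power type, a polynomial or even exponential bound on one bounded convex body forces the space to be a weak Hilbert space.

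## 1. Introduction

In a Hilbert space, a variational inequality with a strongly monotone Lipschitz operator can be solved by projection methods, such as the extragradient method of Korpelevich [1]. The number of evaluations of the operator depends neither on the dimension nor on the shape of the constraint set. Aoyama, Iiduka and Takahashi [2] posed the following Banach space version, in which $J$ is the normalized duality mapping.

*Problem 1.* Given a closed convex subset $C$ of a smooth Banach space $X$ and an accretive operator $A:C\to X$, find $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Yao, Liou, Li and Lin [3] asked whether extragradient methods carry over to this setting. They proved strong convergence of an anchored two-step scheme for strongly accretive Lipschitz operators. Their space is uniformly convex and 2-uniformly smooth, and its duality mapping is weakly sequentially continuous. Both [2] and [3] assume a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$. This assumption is restrictive.

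**Theorem 1.1** (Bruck [4]). *In a real Banach space of dimension at least three that is not a Hilbert space, no bounded, smooth, closed convex set with nonempty interior is a nonexpansive retract.*

Further restrictions were found by Beauzamy and Maurey [5]. These results exclude schemes built on $Q_C$, but they say nothing about other methods. Two questions remain.

*Question 1.* In which spaces can Problem 1 be solved on general convex sets, whenever it has a solution, with a guaranteed number of evaluations?

*Question 2.* When can that number be polynomial in the condition number and the inverse accuracy, as it is in Hilbert spaces?

We work in uniformly convex and uniformly smooth spaces, with bounded, strongly accretive Lipschitz operators. Methods are deterministic and evaluate $A$ on its domain $C$. In this setting we prove the following.

1. Theorem 3.5 answers Question 1. A guarantee exists on one bounded convex body if and only if it exists on all bounded closed convex sets. Both statements are equivalent to a uniform weak continuity property (W) of $J$.
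2. Theorem 3.7(i) shows that (W) forces every type below 2 and every cotype above 2. Thus *no* bounded convex body in an infinite-dimensional $L_p$-space, $p\ne2$, admits a guarantee, under any equivalent uniformly convex and uniformly smooth norm.
3. Theorem 3.7(ii) gives a necessary condition for Question 2. If the moduli are of power type and $X$ is not a weak Hilbert space, the cost on every bounded convex body is at least doubly exponential along a sequence of parameters.

Section 4 treats nonself contractions and gives bounds exponential in the dimension for $\ell_p^n$. For certain polytopes, these bounds persist when $A$ may be evaluated outside $C$.

The model of computation and the technique of hiding a solution are standard [6]. Exponential lower bounds are known for Brouwer fixed points [7], where there is no accretivity. Lower bounds for contractive self-maps in $\ell_p$ are studied in [8]. In that setting Picard iteration always gives a bound independent of the dimension.

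Our obstruction is a covering version of the gap between the self-radius and the Chebyshev radius of a convex set, studied in [9]. Weak continuity of $J$ at zero is classically related to Opial's condition [10, 11]. The passage from a body to its tangent half-spaces in Lemma 3.2 follows an idea used for retracts in [4].

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real, uniformly convex and uniformly smooth Banach space. The same then holds for $X^*$. The mapping $J:X\to X^*$ is a homogeneous bijection, it is uniformly continuous on bounded sets, and $J^{-1}$ is the duality mapping of $X^*$. Balls $B(x,r)$ are closed, and $B_X=B(0,1)$.

Fix a nondecreasing function $\delta:(0,2]\to(0,1]$ below the moduli of convexity of both $X$ and $X^*$. In either space,
$$\|x\|,\|y\|\le R,\quad\|x-y\|\ge d>0\quad\Longrightarrow\quad\Big\|\frac{x+y}2\Big\|\le R\big(1-\delta(d/R)\big).\tag{2.1}$$
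We say that $X$ has *moduli of power type* $q\ge2$ if one can take $\delta(t)=ct^q$ for some $c>0$.

After a translation and a dilation, a bounded constraint set lies in $B_X$. From now on, $C\subset B_X$ is nonempty, closed and convex. We call $C$ a *convex body* if $aB_X\subset C$ for some $a>0$. Every bounded closed convex set with nonempty interior can be normalized in this way.

**Definition 2.1.** Let $0<\varepsilon\le1/6$. An operator $A:C\to X$ is *$\varepsilon$-admissible* if (1.1) has a solution and, for all $x,y\in C$,
$$\langle Ax-Ay,J(x-y)\rangle\ge\varepsilon\|x-y\|^2,\qquad\|Ax-Ay\|\le\|x-y\|,\qquad\|Ax\|\le2.\tag{2.2}$$
The solution $x^*$ is then unique.

A *method with $n$ evaluations* chooses $x_1,\dots,x_{n+1}\in C$, each $x_i$ being an arbitrary function of $(Ax_1,\dots,Ax_{i-1})\in X^{i-1}$. It may use complete knowledge of $X$, $C$ and $\varepsilon$. Let $N_C(\varepsilon)$ be the least $n$ for which some method achieves $\|x_{n+1}-x^*\|\le\varepsilon$ for every $\varepsilon$-admissible $A$.

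Thus $1/\varepsilon$ is both the condition number and the inverse accuracy. Here and below, the least element of an empty set is $\infty$. The equality $N_C(\varepsilon)=\infty$ excludes any guaranteed number of evaluations. It does not exclude convergence without a uniform rate.

**Definition 2.2.** For $0<\eta<1$, let $M_X(\eta)$ be the least integer $M\ge1$ with the following property. For every $x\in B_X$ there is a set $F\subset B_{X^*}$ with $1\le|F|\le e^M$ such that
$$|\langle x,Jz\rangle|\le\eta\|z\|+M\max_{f\in F}|f(z)|,\qquad\forall z\in X.\tag{2.3}$$
The space $X$ has *property* (W) if $M_X(\eta)<\infty$ for all $\eta$.

Property (W) says that $J$ is weakly continuous at zero on bounded sets, with a number of test functionals and a constant that do not depend on $x$. Hilbert spaces and finite-dimensional spaces have it.

**Definition 2.3.** For $0<\gamma\le1$, let $K_C(\gamma)$ be the least $K$ such that every set $C\cap B(y,r)$, with $y\in X$ and $0<r\le2$, can be covered by at most $K$ balls of radius $r+\gamma$ *with centers in $C$*.

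The functions $N_C$, $M_X$ and $K_C$ are nonincreasing. The next two lemmas are standard, and we include their proofs to fix the constants.

**Lemma 2.4.** *If $0<\beta\le1$, $x\neq0$ and $\|h\|\le\delta(\beta)\|x\|$, then*
$$\|x+h\|\le\|x\|+\frac{\langle h,Jx\rangle}{\|x\|}+\beta\|h\|.\tag{2.4}$$

*Proof.* Assume $\|x\|=1$, and let $f$ be a unit functional with $f(x+h)=\|x+h\|$. If $\|f-Jx\|\le\beta$, then (2.4) is immediate. Otherwise (2.1) gives $f(x)\le1-2\delta(\beta)\le1-2\|h\|$. Hence $\|x+h\|\le1-\|h\|$, which also implies (2.4). □

**Lemma 2.5** (Maurey's lemma; compare [12]). *Let $G\subset B_X$, $x\in\overline{\operatorname{conv}}\,G$ and $0<\beta\le1$. Put $m=\lceil8/(\beta\delta(\beta/8))\rceil$. Then there are $g_1,\dots,g_m\in G$ with $\|x-\frac1m\sum g_j\|\le\beta$.*

*Proof.* Write $e_j=\sum_{i\le j}(g_i-x)$, and choose $g_{j+1}\in G$ with $\langle g_{j+1}-x,Je_j\rangle\le\beta\|e_j\|/4$. Let $R=2/\delta(\beta/8)$. If $\|e_j\|\ge R$, Lemma 2.4 gives $\|e_{j+1}\|\le\|e_j\|+\beta/2$. Otherwise $\|e_{j+1}\|\le2R$. Therefore $\|e_m\|\le2R+m\beta/2\le m\beta$. □

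*Remark 2.6.* Suppose $Q_C$ exists, $A$ is $\varepsilon$-admissible, and $t=\delta(\varepsilon/2)$. By Lemma 2.4, $Q_C(I-tA)$ is a contraction with constant $1-t\varepsilon/2$. Its fixed point is $x^*$ [2]. Hence $N_C(\varepsilon)$ is finite, and it is polynomial in $1/\varepsilon$ for moduli of power type.

We also need two results from the local theory of Banach spaces. Type and cotype are meant in the Rademacher sense.

**Lemma 2.7** (see [13]). *Let $X$ be infinite-dimensional, and let $p$ be either the supremum of its types or the infimum of its cotypes. Then $X$ contains $(1+\eta)$-isomorphic copies of $\ell_p^n$ for all $n$ and all $\eta>0$. Under our standing assumptions, $1<p<\infty$.*

For $u:\ell_2^d\to X$, put $\ell(u)=(\mathbb E\|uG\|^2)^{1/2}$, where $G$ is a standard Gaussian vector. The space $X$ has *weak cotype 2* if there is a constant $\kappa$ such that, for all $d$, all $u$ and all $j\le d$, some subspace $E\subset\ell_2^d$ of codimension less than $j$ satisfies $\|u|_E\|\le\kappa\,\ell(u)/\sqrt j$.

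The space $X$ is a *weak Hilbert space* if, for some $\kappa$, every finite-dimensional subspace contains a subspace of at least half its dimension that is $\kappa$-isomorphic to a Euclidean space and $\kappa$-complemented in $X$.

**Lemma 2.8** (see [14, Chapters 10–12]). *A uniformly convex space is a weak Hilbert space if and only if both it and its dual have weak cotype 2.*

## 3. Main Results

We first show that every method produces a covering.

**Lemma 3.1.** *For $0<\varepsilon\le1/6$, we have $K_C(6\varepsilon)\le N_C(\varepsilon)+1$.*

*Proof.* Suppose $n=N_C(\varepsilon)$ is finite, and fix a corresponding method. Let $y\in X$, $0<r\le2$ and $r'=r+6\varepsilon\le3$. Run the method on $A_0x=(x-y)/2$, which need not be admissible. This produces $x_1,\dots,x_{n+1}\in C$.

For $w\in C\cap B(y,r)$, define
$$T_wx=y+\Big(1-\frac{\|x-w\|}{r'}\Big)_+(w-y),\qquad A_w=\frac12(I-T_w).\tag{3.1}$$
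The map $T_w$ fixes $w$ and has Lipschitz constant at most $r/r'\le1-2\varepsilon$. Hence $A_w$ is $\varepsilon$-admissible, with solution $w$. Also, $A_w=A_0$ outside $B(w,r')$.

If none of $x_1,\dots,x_n$ lies in $B(w,r')$, the runs on $A_0$ and $A_w$ coincide, so $\|x_{n+1}-w\|\le\varepsilon$. In either case, $w\in B(x_i,r')$ for some $i\le n+1$. □

The next lemma converts coverings of a single convex body into an estimate on the whole space.

**Lemma 3.2.** *Let $aB_X\subset C\subset B_X$ and $0<\eta<1$. There is $\tau\in(0,1)$, depending only on $a$, $\eta$ and $\delta$, with the following property. If $K_C(\tau)<\infty$, then every $f\in B_{X^*}$ admits a set $V\subset B_X$ with $|V|\le K_C(\tau)/\tau$ and*
$$|f(z)|\le\eta\|z\|+\tau^{-1}\max_{v\in V}|\langle v,Jz\rangle|,\qquad\forall z\in X.\tag{3.2}$$
*Consequently,*
$$M_{X^*}(\eta)\le1+\tau^{-1}+\log K_C(\tau).\tag{3.3}$$
*For moduli of power type $q$, one has $\tau\ge c\eta^{2q}$, with $c>0$ independent of $\eta$.*

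*Proof.* Set
$$\beta=\frac{a\eta}4,\quad t=\frac a2\delta(\beta/2),\quad d=\frac{t\beta}4,\quad\theta=\delta(\beta/8),\quad\gamma=\frac{t\theta}2.$$
Let $m$ be as in Lemma 2.5, and put $\tau=\min\{\gamma,\theta/3,1/m\}$. The last assertion follows from these formulas.

Call a unit functional $g$ *good* if there is a set $V_g\subset B_X$ with $|V_g|\le K_C(\gamma)$ such that
$$\|z\|=1,\quad|g(z)|\ge\beta\quad\Longrightarrow\quad\max_{v\in V_g}|\langle v,Jz\rangle|\ge\theta/3.\tag{3.4}$$
We claim that every unit vector $u$ satisfies $g(u)\ge a/2$ for some good $g$.

Let $\lambda$ be the largest number with $B(\lambda u,a/2)\subset C$. Then $0<\lambda\le1-a/2$, so $\lambda+d\le1$. The ball $B((\lambda+d)u,a/2)$ is not contained in $C$. By separation, there is a unit functional $g$ with
$$a\le\sup_Cg<(\lambda+d)g(u)+a/2.\tag{3.5}$$
In particular, $g(u)>a/2$. Put
$$e=J^{-1}g,\qquad y=\lambda u+(a/2+2d)e.$$
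By (3.5), $g(y-x)\ge d$ for all $x\in C$. Hence $\operatorname{dist}(y,C)\ge d$.

Cover $C\cap B(y,t)$ by at most $K_C(\gamma)$ balls $B(x_i,t+\gamma)$ with $x_i\in C$. Let $w_i=(x_i-y)/t$, so that $\|w_i\|\ge\beta/4$.

Suppose $\|z\|=1$ and $g(z)\le-\beta$. Lemma 2.4 gives
$$\|y+tz-\lambda u\|\le\Big\|\frac a2e+tz\Big\|+2d\le\frac a2-\frac{t\beta}2+2d=\frac a2.$$
Thus $y+tz\in C\cap B(y,t)$, and so $\|z-w_i\|\le1+\theta/2$ for some $i$. For this index, $\|w_i\|\le3$. Applying (2.1) to $z$ and $z-w_i$, we obtain
$$1-\tfrac12\langle w_i,Jz\rangle\le\|z-w_i/2\|\le(1+\theta/2)(1-\theta)\le1-\theta/2.$$
Hence $\langle w_i,Jz\rangle\ge\theta$. Since $J$ is odd, (3.4) holds with $V_g=\{w_i/\|w_i\|\}$. This proves the claim.

By the claim, reflexivity and separation, $(a/2)f$ lies in the closed convex hull of the good functionals. Lemma 2.5, applied in $X^*$, gives good $g_1,\dots,g_m$ whose average is within $\beta$ of $(a/2)f$. Let $V=\bigcup_jV_{g_j}$.

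If $\|z\|=1$ and $|f(z)|>\eta$, then $|g_j(z)|\ge\beta$ for some $j$. Now (3.4) yields (3.2) for unit vectors, and hence for all vectors. Since $J^{-1}$ is the duality mapping of $X^*$, (3.3) follows. □

Conversely, (W) produces coverings of every convex set. The centers are metric projections.

**Lemma 3.3.** *Let $0<\gamma\le1$ and $M=M_X(\gamma/4)<\infty$. Put $s=\gamma^2/(4M)$ and $h=(s/2)\delta(s/2)$. Then, for every $C$,*
$$\log K_C(\gamma)\le(M+1)(1+2/h).\tag{3.6}$$

*Proof.* Fix $y\in X$ and $0<r\le2$. Let $D$ be a nonempty closed convex subset of $C\cap B(y,r)$, and let $b$ be its point nearest to $y$. Choose $F$ as in (2.3) for the vector $(b-y)/2$. For $w\in D$ and $z=w-b$,
$$\|z\|^2=\langle w-y,Jz\rangle-\langle b-y,Jz\rangle\le(r+\gamma/2)\|z\|+2M\max_{f\in F}|f(z)|.$$
If $\|z\|>r+\gamma$, it follows that $\max_{f\in F}|f(z)|\ge s$. Therefore $D$ is covered by $B(b,r+\gamma)$ together with at most $2e^M$ closed convex sets
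$$D'=\{w\in D:\pm f(w-b)\ge s\},\qquad f\in F.$$

Let $D'$ be a nonempty one of these, let $b'$ be its point nearest to $y$, and put $R=\|b'-y\|$. Then $\|b'-b\|\ge s$ and $s/2\le R\le2$. Since $(b+b')/2\in D$, (2.1) gives
$$\|b-y\|\le R\big(1-\delta(s/2)\big)\le R-h.$$

Start with $D=C\cap B(y,r)$, and repeat the construction on each nonempty $D'$. The distance to $y$ increases by at least $h$ at each level and never exceeds 2. The resulting tree has depth at most $2/h$, and so at most $(2e^M)^{1+2/h}$ nodes. Its balls form the required covering. □

We now construct a method. It takes forward steps and replaces the retraction by a finite list of centers.

**Lemma 3.4.** *For every $0<\varepsilon\le1/6$ there is $\gamma>0$, independent of $C$, such that*
$$N_C(\varepsilon)\le(1+K_C(\gamma))^{1+2/\gamma}.$$

*Proof.* Let $\omega$ be the modulus of continuity of $J$ on $2B_X$. Choose $0<\theta\le\varepsilon/2$ with $2\theta+2\omega(\theta)\le\varepsilon^3/8$, and set
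$$t=\tfrac12\theta\,\delta(\varepsilon\theta/4),\qquad\gamma=t\varepsilon\theta/4.$$
We may assume $K_C(\gamma)<\infty$. Let $A$ be $\varepsilon$-admissible. By (1.1) and (2.2), $\langle Ax,J(x-x^*)\rangle\ge\varepsilon\|x-x^*\|^2$ on $C$. Lemma 2.4 therefore gives
$$\|x-tAx-x^*\|\le\|x-x^*\|-2\gamma\qquad\text{if }x\in C,\ \|x-x^*\|\ge\theta.\tag{3.7}$$

Let $L_0$ consist of one point of $C$, and put $r_j=2-j\gamma$. While $r_j>\theta$, proceed as follows. For each $x\in L_j$, cover
$$C\cap B(x-tAx,\,r_j-2\gamma)$$
by at most $K_C(\gamma)$ balls of radius $r_{j+1}$ with centers in $C$. Add all these centers to $L_j$ to obtain $L_{j+1}$.

By (3.7) and induction, $\operatorname{dist}(x^*,L_j)\le\max\{r_j,\theta\}$. The final list $L$ has at most $(1+K_C(\gamma))^{1+2/\gamma}$ points. It contains a point $\bar x$ with $\|\bar x-x^*\|\le\theta$.

Evaluate $A$ on all of $L$, and output any $\hat x\in L$ satisfying
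$$\langle A\hat x,J(x-\hat x)\rangle\ge-\varepsilon^3/8,\qquad\forall x\in L.\tag{3.8}$$
Such a point exists, since $\bar x$ passes this test by (1.1), (2.2) and the choice of $\theta$. Adding the inequalities for $\hat x$ and $\bar x$ gives $\varepsilon\|\hat x-\bar x\|^2\le\varepsilon^3/4$. Hence $\|\hat x-x^*\|\le\varepsilon$. □

We can now state the dichotomy.

**Theorem 3.5.** *Let $X$ be a uniformly convex and uniformly smooth Banach space. The following are equivalent.*

(a) *For some convex body $C$, $N_C(\varepsilon)<\infty$ for every $\varepsilon$.*

(b) *For every $\varepsilon$, $\sup_CN_C(\varepsilon)<\infty$, where $C$ ranges over all nonempty closed convex subsets of $B_X$.*

(c) *$X$ has property* (W).

(d) *$X^*$ has property* (W).

*Proof.* Lemmas 3.1 and 3.2 give (a)⇒(d). If (d) holds, Lemma 3.3 applied in $X^*$ shows that $K_{B_{X^*}}(\gamma)<\infty$ for all $\gamma$. Lemma 3.2 applied in $X^*$ then gives (c). Lemmas 3.3 and 3.4 give (c)⇒(b), and (b)⇒(a) is immediate. □

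It remains to see how restrictive (W) is. In a Hilbert space, deleting a random half of the terms of a Rademacher sum halves its second moment. Property (W) forces an approximate form of this identity.

Below, $\rho_j$ and $\rho_j'$ are uniform random signs, $\chi_j$ are uniform on $\{0,1\}$, and all these variables are independent.

**Lemma 3.6.** *Let $M=M_X(\eta)<\infty$ and $x_1,\dots,x_n\in X$. Define $R,R',\sigma\ge0$ by*
$$R^2=\mathbb E\Big\|\sum\rho_jx_j\Big\|^2,\qquad R'^2=2\,\mathbb E\Big\|\sum\chi_j\rho_jx_j\Big\|^2,\qquad\sigma^2=\sup_{f\in B_{X^*}}\sum f(x_j)^2.$$
*Then*
$$|R-R'|\le2\eta R+6M^{3/2}\sigma.\tag{3.9}$$

*Proof.* Assume $R>0$. For $0\le t\le\pi/4$, put
$$a_j=\rho_j\cos t+\rho_j'\sin t,\qquad b_j=-\rho_j\sin t+\rho_j'\cos t,\qquad\xi=\sum a_jx_j.$$
Let $\varphi(t)=(\mathbb E\|\xi\|^2)^{1/2}$. Then $\varphi(0)=R$ and $\varphi(\pi/4)=R'$. Jensen's inequality gives $\varphi(t)\ge R/\sqrt2$.

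Fix $t$. Since $|b_j|\le\sqrt2$, we can introduce signs $s_j$, with the triples $(\rho_j,\rho_j',s_j)$ independent, such that
$$\mathbb P(s_j=\pm1\mid\rho_j,\rho_j')=\tfrac12\big(1\pm b_j/\sqrt2\big).$$
We have $\mathbb Ea_j=\mathbb Eb_j=\mathbb Ea_jb_j=0$. Consequently, the $s_j$ are uniform signs and $\mathbb E(a_j\mid s_j)=0$. With $\zeta=\sum s_jx_j$,
$$\varphi(t)\varphi'(t)=\mathbb E\Big\langle\sum b_jx_j,J\xi\Big\rangle=\sqrt2\,\mathbb E\langle\zeta,J\xi\rangle.\tag{3.10}$$

Condition on all the $s_j$. The $a_j$ remain independent, centered and bounded by $\sqrt2$. By Hoeffding's lemma, the conditional expectation of $e^{\lambda f(\xi)}$ is at most $e^{\lambda^2\sigma^2}$ for $f\in B_{X^*}$ and $\lambda\in\mathbb R$. If $\zeta\ne0$, choose $F$ as in (2.3) for $\zeta/\|\zeta\|$. The usual bound for a maximum of subgaussian variables gives
$$\mathbb E\Big(\max_{f\in F}|f(\xi)|\ \Big|\ s_1,\dots,s_n\Big)\le2\sigma\sqrt{\log(2e^M)}\le3\sigma\sqrt M.$$
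Since $\mathbb E\|\zeta\|^2=R^2$, (2.3) and the Cauchy–Schwarz inequality imply
$$|\mathbb E\langle\zeta,J\xi\rangle|\le R\big(\eta\varphi(t)+3M^{3/2}\sigma\big).$$
By (3.10), $|\varphi'(t)|\le\sqrt2\eta R+6M^{3/2}\sigma$. Integration gives (3.9). □

**Theorem 3.7.** *Let $X$ be a uniformly convex and uniformly smooth Banach space, and let $C$ be any convex body in $X$.*

(i) *If $X$ fails to have type $p$ for some $p<2$, or fails to have cotype $p$ for some $p>2$, then $N_C(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

(ii) *If $X$ has moduli of power type $q$ and is not a weak Hilbert space, then there are arbitrarily small $\varepsilon$ with*
$$N_C(\varepsilon)\ge\exp\exp(\varepsilon^{-\nu}),\qquad\nu=\frac1{12q^2}.\tag{3.11}$$

*Proof.* (i) By Lemma 2.7, there is $p\in(1,\infty)\setminus\{2\}$ such that, for each $n$, some $x_1,\dots,x_n\in X$ are $(1+1/n)$-equivalent to the unit vector basis of $\ell_p^n$. For these vectors,
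$$n^{-1/p}R\to1,\qquad n^{-1/p}R'\to2^{1/2-1/p},\qquad\sigma\le2\max\{1,n^{1/p-1/2}\}=o(n^{1/p}).$$
If $X$ had (W), Lemma 3.6 would give $|1-2^{1/2-1/p}|\le2\eta$ for every $\eta$, which is false. The assertion follows from Theorem 3.5 and the monotonicity of $N_C$.

(ii) Suppose that (3.11) fails for all small $\varepsilon$. Lemmas 3.1 and 3.2 give $\log M_{X^*}(\eta)=O(\eta^{-2q\nu})$. For moduli of power type, the right side of (3.6) is polynomial in $M/\gamma$. Applying Lemmas 3.3 and 3.2 to $B_{X^*}$, we obtain $\log M_X(\eta)=O(\eta^{-4q^2\nu})$. Thus, for both $Y=X$ and $Y=X^*$,
$$\log M_Y(\eta)=O(\eta^{-1/3}).\tag{3.12}$$
By the proof of (i), $Y$ has every type below 2 and every cotype above 2. We show that $Y$ has weak cotype 2, which contradicts Lemma 2.8. The constants implicit in $\lesssim$ depend only on $Y$ and on (3.12).

*Step 1: reduction to unit vectors.* Let $u:\ell_2^d\to Y$ satisfy $\ell(u)=1$. Choose an orthonormal basis inductively, so that $e_j$ maximizes $\|ue\|$ among unit vectors orthogonal to $e_1,\dots,e_{j-1}$. The numbers $t_j=\|ue_j\|$ are nonincreasing, and it suffices to show that $t_j\lesssim j^{-1/2}$.

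Cotype 4 and the comparison of Rademacher and Gaussian averages give $t_j\lesssim j^{-1/4}$. By monotonicity, we need only bound $t_{2n}$ for $n=2^k\le d/2$, and we may assume $t_{2n}\ge n^{-1/2}$. The unit vectors $x_j=ue_{n+j}/t_{n+j}$, $1\le j\le n$, then satisfy
$$\sigma^2=\sup_{f\in B_{Y^*}}\sum f(x_j)^2\le(t_{n+1}/t_{2n})^2\lesssim n^{1/2}.\tag{3.13}$$
We shall prove that
$$\mathbb E\Big\|\sum\rho_jx_j\Big\|^2\gtrsim n.\tag{3.14}$$
The contraction principle then yields $t_{2n}\sqrt n\lesssim\ell(u)=1$, as required.

*Step 2: estimates for random subsets.* For $0\le i\le k$, let $I_i$ contain each of $1,\dots,n$ independently with probability $2^i/n$, independently of the signs. Define $\Psi_i,S_i\ge0$ by
$$\Psi_i^2=2^{-i}\,\mathbb E\Big\|\sum_{j\in I_i}\rho_jx_j\Big\|^2,\qquad S_i^2=2^{-i}\,\mathbb E\sup_{f\in B_{Y^*}}\sum_{j\in I_i}f(x_j)^2.$$
By the Paley–Zygmund inequality, $|I_i|\ge2^{i-1}$ with probability at least $1/8$. Cotype $20/9$ therefore gives
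$$\Psi_i\gtrsim2^{-i/20}.\tag{3.15}$$
Symmetrization and the contraction inequality [15, Theorem 4.12], applied to $t^2/2$ on $[-1,1]$, give
$$S_i^2\le\frac{\sigma^2}n+8\cdot2^{-i}\,\mathbb E\Big\|\sum_{j\in I_i}\rho_jx_j\Big\|\lesssim2^{-i/4}.\tag{3.16}$$
The last estimate uses (3.13) and type $4/3$.

*Step 3: repeated halving.* Apply Lemma 3.6 conditionally on $I_i$, with $\eta=i^{-2}$, and take $L_2$-norms. A random half of $I_i$ is distributed as $I_{i-1}$. Hence, for $2\le i\le k$,
$$\Psi_{i-1}\le(1+2i^{-2})\Psi_i+6M_Y(i^{-2})^{3/2}S_i.$$
By (3.12), (3.15) and (3.16), there is a constant $\kappa$, independent of $u$ and $k$, such that
$$\Psi_{i-1}\le\Big(1+2i^{-2}+\kappa\,e^{\kappa i^{2/3}}2^{-3i/40}\Big)\Psi_i.$$
The infinite product of these factors converges. Thus $\Psi_k\gtrsim\Psi_1\gtrsim1$ for $k\ge1$, and the case $k=0$ is trivial. This is (3.14), and the proof is complete. □

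*Remark 3.8.* The space $(\sum_n\ell_4^n)_{\ell_2}$ is uniformly convex and 2-uniformly smooth. Its duality mapping acts separately on the finite-dimensional blocks, so it is weakly sequentially continuous. The space therefore satisfies all the geometric hypotheses of [3, Theorem 3.2]. It does not have cotype 3, so Theorem 3.7(i) applies to each of its convex bodies.

*Remark 3.9.* Finite but doubly exponential complexity does occur. Let $X=(\sum_k\ell_{p_k}^{d_k})_{\ell_2}$, where $3\ge p_k\downarrow2$ and $d_k^{1/2-1/p_k}\to\infty$. This space has moduli of power type. The formal identities $\ell_2^{d_k}\to\ell_{p_k}^{d_k}$ show that it lacks weak cotype 2.

The two-dimensional subspaces of the $k$th block become uniformly almost Euclidean as $k\to\infty$. By convexity of the squared norm, in that block
$$|\langle x,Jz\rangle-\langle z,Jx\rangle|\le\eta_k\|x\|\|z\|,\qquad\eta_k\to0.$$
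Given $\eta$, let $P$ be the projection onto sufficiently many initial blocks. For all $x\in B_X$ and $z\in X$,
$$|\langle x,Jz\rangle|\le\eta\|z\|+\|Pz\|+|\langle z,J(x-Px)\rangle|.$$
Since $P$ has finite rank, $X$ has (W). Thus $N_C(\varepsilon)$ is finite for every $C$ and $\varepsilon$, while (3.11) holds for every convex body. Finiteness includes the case $C=B_X$, which is not a nonexpansive retract by Theorem 1.1.

## 4. Applications

We first consider fixed points. A contraction of $C$ into itself is handled by Picard iteration in any Banach space. The situation changes if the contraction is only known to have a fixed point in $C$.

**Theorem 4.1.** *Let $X$ satisfy the hypotheses of Theorem 3.7(i), and let $C$ be a convex body. There is $\varepsilon>0$ with the following property. No deterministic method with a bounded number of evaluations in $C$ locates, to within $\varepsilon$, the fixed point of every $(1-2\varepsilon)$-Lipschitz map $T:C\to X$ that has a fixed point.*

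*Proof.* The proof of Lemma 3.1 uses only the contractions (3.1). If such methods existed for all small $\varepsilon$, then $K_C(\gamma)$ would be finite for all $\gamma$. Lemma 3.4 would then contradict Theorem 3.7(i). □

In finite dimensions, the cost on every well-rounded body is exponential in the dimension, as for exhaustive search.

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$ and $0<a\le1$. There are $\varepsilon,c>0$ and $n_0$, depending only on $p$ and $a$, such that*
$$e^{cn}\le N_C(\varepsilon)\le e^{n/c}$$
*whenever $n\ge n_0$, $X=\ell_p^n$, and $C$ is closed and convex with $aB_X\subset C\subset B_X$.*

*Proof.* Use the uniform probability measure on $\{1,\dots,n\}$ for norms and duality. Let $p'=p/(p-1)$ and $f(z)=\frac1n\sum z_j$. Following Opial's example [10], let $\zeta\in X^*$ have independent coordinates equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $z=J^{-1}\zeta$, so that $\|z\|\ge1$. By the law of large numbers,
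$$\frac{|f(z)|}{\|z\|}\longrightarrow\frac{|2^{p'-1}-2|/3}{\big((2^{p'}+2)/3\big)^{1/p}}=:4\eta>0$$
in probability.

Take $\tau$ from Lemma 3.2. It does not depend on $n$, since $\delta$ can be chosen independently of $n$. Let $V$ be the set associated with $f$. For large $n$, (3.2) gives
$$\mathbb P\Big(\max_{v\in V}|\zeta(v)|\ge\tau\eta\Big)\ge\frac12.\tag{4.1}$$

Choose $H$ with $2H^{1-p}\le\tau\eta/2$. For a fixed $v\in B_X$, the coordinates with $|v_j|>H$ contribute at most $\tau\eta/2$ to $|\zeta(v)|$. Hoeffding's inequality for the remaining coordinates gives $\mathbb P(|\zeta(v)|\ge\tau\eta)\le2e^{-c_1n}$, where $c_1=c_1(p,a)>0$. By (4.1), $K_C(\tau)\ge\tau|V|\ge\tau e^{c_1n}/4$. Lemma 3.1 gives the lower bound with $\varepsilon=\tau/6$.

For the upper bound, take $\theta$ as in Lemma 3.4, again independent of $n$. Apply the selection rule (3.8) to a $\theta$-net of $C$ with at most $(3/\theta)^n$ points. □

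So far, evaluations have been confined to $C$, the domain of $A$ in Problem 1. For suitable polytopes, the exponential lower bound holds without this restriction.

**Theorem 4.3.** *Let $1<p<\infty$, $p\ne2$. There are $\varepsilon,c>0$ such that, for all large $n$, some polytope $C$ in the unit ball of $\ell_p^{4n}$ has the following property. Every deterministic method needs at least $e^{cn}$ evaluations to guarantee accuracy $\varepsilon$ for $\varepsilon$-admissible operators. This holds even if the operators are $\varepsilon$-strongly accretive and 1-Lipschitz on the whole space and may be evaluated anywhere.*

*Proof.* We begin in $\ell_p^4$, with unit vectors $e_1,\dots,e_4$. The minimizer of $\sum_i\|x-e_i\|^p$ is $x^0=(t,t,t,t)$, where $t=(1+3^{1/(p-1)})^{-1}\ne1/4$. Choose $m$ strictly between $1$ and $4t$. For $R\ge1$, put
$$d=(1,1,-1,-1),\qquad b=Rd,\qquad u=\pm\Big((1,1,1,1)+\frac{(p-1)m}{4R}\,d\Big),$$
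with the sign of $m-1$. Let $\psi(s)=\operatorname{sgn}(s)|s|^{p-1}$ and $G(x)=\sum_ju_j\psi(b_j-x_j)$. Taylor's formula gives, uniformly on bounded sets,
$$G(x)=\pm(p-1)R^{p-2}\Big(m-\sum_jx_j+O(1/R)\Big).$$
Fix $R$ so large that $G>0$ on $\operatorname{conv}\{e_1,\dots,e_4\}$ and $G(x^0)<0$. By homogeneity of $\psi$,
$$G\ge0\quad\text{on }\Delta=\operatorname{conv}\{b,e_1,\dots,e_4\}.\tag{4.2}$$

Let $\xi$ equal $b$ with probability $\mu$, and each $e_i$ with probability $(1-\mu)/4$. Let $y$ minimize $\mathbb E\|x-\xi\|^p$ over $x\in\mathbb R^4$. Since $y\to x^0$ as $\mu\to0$, we can fix $\mu>0$ with $G(y)<0$.

Put $\xi'=\xi+su\mathbf1_{\{\xi=b\}}$. The derivative of $\mathbb E\|\xi'-y\|^p$ at $s=0$ is $p\mu G(y)<0$. Hence we can fix $s>0$ and $0<r_1<r_2$ with
$$\mathbb E\|\xi'-y\|^p<r_1^p<r_2^p<\min_x\mathbb E\|x-\xi\|^p.\tag{4.3}$$

Give $(\mathbb R^4)^n$ the norm $(\frac1n\sum_i\|x_i\|^p)^{1/p}$, and let $C=\Delta^n$ and $\mathbf y=(y,\dots,y)$. Form $\boldsymbol\xi$ and $\boldsymbol\xi'$ from $n$ independent copies of $(\xi,\xi')$. On the whole space, define
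$$Tx=\mathbf y+\Big(1-\frac{\|x-\boldsymbol\xi\|}{r_2}\Big)_+(\boldsymbol\xi'-\mathbf y),\qquad A=\frac12(I-T).$$
For large $n$, (4.3) gives $\|\boldsymbol\xi'-\mathbf y\|\le r_1$ with probability at least $1/2$. On this event, $A$ is 1-Lipschitz and $\frac12(1-r_1/r_2)$-strongly accretive. Since $A\boldsymbol\xi=(\boldsymbol\xi-\boldsymbol\xi')/2$, (4.2) shows that $\boldsymbol\xi$ solves (1.1).

There is $c_1>0$, independent of $n$, such that every fixed $x$ satisfies $\mathbb P(\|x-\boldsymbol\xi\|\le r_2)\le e^{-c_1n}$. Indeed, truncating the coordinates of $x$ to $[-R,R]$ does not increase the distance, and then (4.3) and Hoeffding's inequality apply.

Run a method with $N$ evaluations on $A_0x=(x-\mathbf y)/2$. If $(N+1)e^{-c_1n}<1/2$, some $\boldsymbol\xi$ in the above event lies at distance more than $r_2$ from all evaluation points and from the output. The runs on $A_0$ and $A$ then coincide, so the error exceeds $r_2$.

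Finally, a dilation independent of $n$ places $C$, $\mathbf y$ and all values of $\boldsymbol\xi'$ in the unit ball. This gives $\|A\|\le2$ on $C$, and the theorem follows for sufficiently small $\varepsilon$ and $c$. □
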